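# Spatial Adaptation by Maximizing Neighbourhood 'Correlation Ratios'

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandwidth can be chosen near a point $x$ by maximizing the leave-one-out R-squared in a neighbourhood of $x$. When R-squared is computed from the residual sum of squares, this is local cross-validation. We show that the rule is spatially adaptive once the length of the neighbourhood is chosen in the same way, on held-out responses. For local polynomials of degree $r$, dyadic bandwidths and a design without large gaps, its mean squared error at the design points has the minimax order $n^{-2s/(2s+1)}$ on every Besov ball with $p\ge1$ and $1/p<s<r+1$. There is no threshold, no variance estimate and no logarithmic loss. The errors need only be independent and centred, with variances bounded below and a bounded moment of order greater than two.

We then iterate the rule. On classes of Sobolev and bounded variation type, $d$ nested maximizations over non-overlapping neighbourhoods give the rate that belongs to the smoothness $\min\{s,\,d(s-1/p+1/2)\}$. This is exact for equispaced designs and normal errors. Finally, we show that maximizing the squared sample correlation, as originally proposed, can be inconsistent even for a quadratic regression.

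**Key words:** local R-squared, local cross-validation, variable bandwidth, Besov class, bounded variation, oracle inequality.

## 1. Introduction.

When the regression $\mu(x)=\mathbb E[Y|X=x]$ is flat in some places and turns sharply in others, no single bandwidth suits the whole curve. Doksum and Froda, 1994, approached this problem through the conditional *correlation ratio*

$$\eta^2_{CO,h}(x)=1-\frac{\mathbb E\left[(Y-\mu(X))^2\mid X\in N_h(x)\right]}{\operatorname{Var}(Y\mid X\in N_h(x))},\qquad N_h(x)=[x-h,x+h].\tag{1.1}$$

They estimated a calibrated version of (1.1) from a leave-one-out smoother, and proposed to use at $x$ the bandwidth with the largest estimated explanatory power. They studied the proposal by simulation, and fixed $h$ by a rule of thumb. Two questions remain. Does such a rule adapt to a curve whose smoothness changes from place to place? And how long should the neighbourhood be?

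These questions also concern the supersmoother (Friedman, 1984) and local cross-validation in general. Hall and Schucany, 1989, and Vieu, 1991, proved asymptotic optimality results for smooth curves. The accepted test of spatial adaptation is harder. On Besov balls of smoothness $s$ and integrability $p<2$ the minimax rate is $n^{-2s/(2s+1)}$, while linear estimators reach only the rate in which $s$ is replaced by

$$s'=s-1/p+1/2\tag{1.2}$$

(see Donoho and Johnstone, 1998). We know of no earlier proof that local cross-validation passes this test. Indeed, the method has a reputation for instability (e.g. Dahlhaus and Richter, 2019).

The bandwidth selectors known to be spatially adaptive work differently. Those of Lepski, Mammen and Spokoiny, 1997, Goldenshluger and Nemirovski, 1997, Lepski, 2015, and Chatterjee, Goswami and Mukherjee, 2025, use thresholds set from the level of a Gaussian or sub-Gaussian noise. Chaudhuri and Chatterjee, 2023, cross-validated the global penalty of trend filtering and dyadic CART, with sub-Gaussian errors and a logarithmic loss. For heavier tails, Averkamp and Houdré, 2005, obtained minimax rates for suitably tuned soft thresholding under more than six moments.

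In this paper we show that maximizing explanatory power is enough, provided that it is done twice: once for the bandwidth within each neighbourhood, and once for the length of the neighbourhoods. More generally, the lengths can themselves be chosen locally within longer neighbourhoods, and so on. With $d$ such stages we obtain the rate

$$n^{-2s_d/(2s_d+1)},\qquad s_d=\min\{s,\ ds'\},\tag{1.3}$$

on classes that include Sobolev and bounded variation balls. Thus each stage adds $s'$ to the smoothness that is exploited, until the minimax rate is reached. For $p\ge1$ and designs without large gaps two stages suffice. For polynomials of degree $r$, $2r+2$ stages suffice for every design. The loss is measured at the design points, the smoothness is at most $r+1$, and the errors satisfy Assumption 1) below.

The proof rests on two facts. First, cross-validation in one neighbourhood costs a bounded amount, however many bandwidths are compared. A remainder of this kind was obtained by Kneip, 1994, for Mallows' criterion and ordered smoothers. Second, with enough stages, the error in a neighbourhood is bounded by a concave function of its share of the total roughness, so that concentrating the roughness does no harm. The second argument is in the spirit of Birman and Solomjak, 1967.

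Section 2 defines the rules. Sections 3 and 4 give oracle inequalities and rates, and Section 5 shows that (1.3) is exact. Section 6 explains why (1.1) should be estimated from residuals and not by a squared correlation. Proofs are in the Appendix.

## 2. Bandwidth Selection through Nested Neighbourhoods.

We observe $Y_i=\mu(x_i)+\epsilon_i$ at points $0\le x_1<\dots<x_n\le1$. If the design is random, all statements are conditional on it. The risk is

$$R_n(\widehat\mu,\mu)=n^{-1}\,\mathbb E\sum_{i=1}^n\left[\widehat\mu(x_i)-\mu(x_i)\right]^2 .$$

Fix a degree $r\ge0$, a kernel $K$ and a number of stages $d\ge1$.

**Assumptions.**

1) The $\epsilon_i$ are independent with mean zero, $\mathbb E\epsilon_i^2\ge\sigma_0^2>0$, and $\mathbb E|\epsilon_i|^q\le\sigma_1^q$ for some $q>2$. Without loss of generality $q\le3$.
2) $K$ is symmetric, vanishes outside $[-1,1]$, satisfies $0\le K\le1$, and is at least $\kappa>0$ on $[-1/2,1/2]$.

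These hold throughout. We call the design *regular* if

$$x_{i+k}-x_i\le A\max(k,\log n)/n\quad\text{for all }i,k.$$

Regularity is assumed only where stated. By Chernoff's bound, a sample from a density bounded below on $[0,1]$ is regular, for a suitable $A$, with probability tending to one.

Constants $c,C$ may depend on $q,\sigma_0,\sigma_1,\kappa,r,d$ and, where these occur, on $\delta,s,p,L,A$. They do not otherwise depend on $\mu$ or the design, and they never depend on $n$.

Let $n=dN$ with $N$ a power of two. Divide the ordered observations into $N$ groups of $d$, indexed by $t\in\Omega=\{1,\dots,N\}$, and put

$$Y^{(j)}_t=Y_{d(t-1)+j},\qquad z_t=x_{d(t-1)+1},\qquad\theta_t=\mu(z_t).$$

Let $b_0$ be the least power of two not below $2r+4+\log N$, and suppose $b_0\le N$. A *size* is a power of two between $b_0$ and $N$. A *block* of size $b$ is a set $\{(k-1)b+1,\dots,kb\}\subset\Omega$. Blocks are sample versions of the fixed probability intervals of Doksum and Froda.

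We write $\mathcal B_b(W)$ for the blocks of size $b$ contained in $W$, and $W^*$ for the union of a block $W$ and the adjacent blocks of the same size. The Euclidean norm and inner product over $V\subset\Omega$ are $\|\cdot\|_V$ and $\langle\cdot,\cdot\rangle_V$.

For a size $b$, fit a polynomial of degree $r$ to the pairs $(z_u,Y_u^{(1)})$, $u\ne t$, by least squares with weights $K((u-t)/b)$. Its value at $z_t$ is the leave-one-out estimate

$$\widehat\mu_b(t)=\sum_{u\ne t}S_b(t,u)Y_u^{(1)}.$$

If $\sum_uS_b(t,u)^2>1$ we use the fit of degree zero at $t$ instead, and redefine that row of $S_b$ accordingly.

The explanatory power of a vector $f$ on $V$, judged by the $j$-th responses, is the sample version of (1.1):

$$\widetilde\eta_j^{\,2}(f;V)=1-\frac{\|Y^{(j)}-f\|_V^2}{\|Y^{(j)}-\overline Y^{(j)}_V\|_V^2}.\tag{2.1}$$

To maximize (2.1) always means to minimize the numerator of the fraction, with ties going to the larger size. The calibration of Doksum and Froda is increasing on $[0,1]$ for each neighbourhood, so we omit it.

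**The moving rule.** Let $d=2$. For a size $m$ let $V_m(t)=\{u\in\Omega:|u-t|\le m\}$. Let $\widehat b_m(t)$ maximize $\widetilde\eta_1^{\,2}(\widehat\mu_b;V_m(t))$ over the sizes $b\le m$. Among the curves $t\mapsto\widehat\mu_{\widehat b_m(t)}(t)$, one for each $m$, let $\widehat\mu^{\rm mov}$ be the one with the largest $\widetilde\eta_2^{\,2}(\,\cdot\,;\Omega)$.

**The nested rule.** For a block $I$ let $\widehat\mu^0_I$ be the restriction of $\widehat\mu_{|I|}$ to $I$. For $j=1,\dots,d$ and a block $W$, form one candidate for each size $b\le|W|$ by joining the vectors $\widehat\mu_I^{j-1}$, $I\in\mathcal B_b(W)$. Let $\widehat\mu^j_W$ be the candidate with the largest $\widetilde\eta_j^{\,2}(\,\cdot\,;W)$. The estimate is $\widehat\mu^{[d]}=\widehat\mu^d_\Omega$.

In both rules the value obtained for $t$ is used at all $d$ design points of group $t$. The estimate $\widehat\mu^{[1]}$ is ordinary cross-validation, and $\widehat\mu^{[2]}$ is the analogue of the moving rule for non-overlapping neighbourhoods. Separate bandwidths on subintervals were used by Fan and Gijbels, 1995, and interleaved validation samples by Nason, 1996.

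**Remark 2.1.** For general $n$, take the largest power of two $N$ with $dN\le n$, and apply the rule to the first $dN$ and to the last $dN$ observations. These cover the sample, so the rates of Section 4 hold for all $n$.

## 3. Local Oracle Inequalities.

For a function $\phi$ on blocks define

$$\phi_0=\phi,\qquad\phi_j(W)=\min_{b\le|W|}\ \sum_{I\in\mathcal B_b(W)}\phi_{j-1}(I).\tag{3.1}$$

We apply this to the loss $G(I)=\|\widehat\mu_{|I|}-\theta\|_I^2$ and to its mean $F(I)=\mathbb EG(I)$. Then $F_d(\Omega)$ is the least risk among the bandwidth functions that $d$ stages can produce. Likewise $G_d(\Omega)$ is the least loss, available to an oracle who knows both $\mu$ and the errors. Let also

$$F^*(W)=\min_{b\le|W|}\mathbb E\|\widehat\mu_b-\theta\|^2_{W^*},\qquad Q=\sum_{i<n}\left[\mu(x_{i+1})-\mu(x_i)\right]^2 .$$

**Proposition 3.1.** *The following hold for every design and every $\mu$.*

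*a) For every $\delta>0$ and every block $W$,*

$$\mathbb E\|\widehat\mu^1_W-\theta\|_W^2\le(1+\delta)\min_{b\le|W|}\mathbb E\|\widehat\mu_b-\theta\|^2_W+C.$$

*b) $nR_n(\widehat\mu^{[d]},\mu)\le C\{F_d(\Omega)+Q\}$.*

*c) $nR_n(\widehat\mu^{\rm mov},\mu)\le C\left\{\min_m\sum_{W\in\mathcal B_m(\Omega)}F^*(W)\log\left(2+F^*(W)\right)+Q+\log n\right\}$.*

The remainder in a) does not grow with $n$ or with the number of bandwidths. This matters because, in the neighbourhoods that we shall need, the minimum in a) is itself bounded on average.

## 4. Rates of Convergence. Examples.

For a closed interval $J\subset[0,1]$ let $e(J)$ be the error of best uniform approximation of $\mu$ on $J$ by polynomials of degree at most $r$. Let $0<p<\infty$ and $1/p\le s\le r+1$. We use two classes of functions with $|\mu|\le L$, defined by local approximation as in Brudnyi, 1971. Each condition is required for all finite families $J_1,\dots,J_k$ of disjoint closed intervals of positive length:

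$$\mathcal V(s,p,L):\qquad\sum_i\frac{e(J_i)^p}{|J_i|^{sp-1}}\le L^p;$$

$$\mathcal W(s,p,L):\qquad\min_ie(J_i)\le L\,k^{-1/p}\max_i|J_i|^{s-1/p}.$$

Clearly $\mathcal V(s,p,L)\subset\mathcal W(s,p,L)$. Moreover,

$$\mathcal V(s,p,L)\subset\mathcal V(s,1/s,L),\qquad\mathcal W(s,p,L)\subset\mathcal W(s,1/s,2^sL).\tag{4.1}$$

The first inclusion is Hölder's inequality. The second holds because at least $k/2$ of the intervals have length at most $2/k$. Lemma 7.6 shows that every ball of the Besov space $B^s_{p,\infty}$, with $1\le p<\infty$ and $1/p<s<r+1$, lies in some $\mathcal W(s,p,L)$.

Here is the main result, with $s'$ and $s_d$ as in (1.2) and (1.3).

**Theorem 4.1.** *Let $1/p\le s\le r+1$. Suppose that the design is regular, or that $p=1/s$ and the design is arbitrary.*

*a) For every $d\ge1$,*

$$\sup_{\mu\in\mathcal V(s,p,L)}R_n(\widehat\mu^{[d]},\mu)\le Cn^{-2s_d/(2s_d+1)}.$$

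*b) If $ds'>s$, then*

$$\sup_{\mu\in\mathcal W(s,p,L)}R_n(\widehat\mu^{[d]},\mu)\le Cn^{-2s/(2s+1)}.$$

*If $2s'>s$, the same bound holds for $\widehat\mu^{\rm mov}$.*

If $p\ge1$ and $s>1/p$, then $2s'>s$. If $p=1/s$, then $s'=1/2$. Together with (4.1) and the embedding $B^s_{\infty,\infty}\subset B^s_{p,\infty}$, these observations give the following.

**Corollary 4.2.**

*a) For a regular design, $\widehat\mu^{\rm mov}$ and $\widehat\mu^{[2]}$ have maximal risk $O(n^{-2s/(2s+1)})$ on every ball of $B^s_{p,\infty}$ with $1\le p\le\infty$ and $1/p<s<r+1$.*

*b) For every design, $\widehat\mu^{[2]}$ has maximal risk $O(n^{-2/3})$ on the functions whose supremum norm and total variation are at most $L$.*

*c) For every design, $\widehat\mu^{[2r+2]}$ has maximal risk $O(n^{-2s/(2s+1)})$ on all the balls in a) and on all the classes $\mathcal V(s,p,L)$ with $1/p\le s\le r+1$.*

None of these estimates uses $s$, $p$, $L$ or any feature of the error laws.

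**Example 4.1.** Monotone curves with values in $[0,L]$ lie in $\mathcal V(1,1,L)$. The rate is $n^{-1/2}$ for ordinary cross-validation and $n^{-2/3}$ for two stages. This case is on the boundary $2s'=s$, and we make no claim there for the moving rule.

**Example 4.2.** For integer $s\le r+1$ and $p\ge1$, Taylor's formula gives $e(J)\le|J|^{s-1/p}\|\mu^{(s)}\|_{L_p(J)}$. Hence Sobolev balls lie in classes $\mathcal V(s,p,L)$. Similarly, for $r\ge1$, curves whose derivative has bounded variation lie in classes $\mathcal V(2,1,L)$. There, for a regular design, the second stage improves $n^{-3/4}$ to $n^{-4/5}$.

**Example 4.3.** Let $r\ge1$. A curve with a bounded second derivative between finitely many jumps lies in some $\mathcal V(2,1/2,L)$. On this class one, two, three and four stages give $n^{-1/2}$, $n^{-2/3}$, $n^{-3/4}$ and $n^{-4/5}$.

## 5. Lower Bounds. The Length of the Neighbourhood.

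**Theorem 5.1.** *Let $x_i=i/n$ and $1/p\le s\le r+1$.*

*a) There are curves $\mu_n\in\mathcal V(s,p,L)$ for which $Pr\left\{G_d(\Omega)\ge cn^{1/(2ds'+1)}\right\}\to1$.*

*b) If the errors are i.i.d. normal, then*

$$\sup_{\mu\in\mathcal V(s,p,L)}R_n(\widehat\mu^{[d]},\mu)\asymp n^{-2s_d/(2s_d+1)}.$$

Part a) applies to every way of making the $d$ choices, including that of the oracle. So when $ds'<s$, no other criterion could improve the rate with the same number of stages.

The same argument shows how long the neighbourhood has to be.

**Proposition 5.2.** *Let $x_i=i/n$. For a nonrandom size $m=hN$, let $f_m$ be obtained by joining the vectors $\widehat\mu_W^1$, $W\in\mathcal B_m(\Omega)$. For large $n$, uniformly in $m$,*

$$\sup_{\mu\in\mathcal V(1,1,L)}N^{-1}\mathbb E\|f_m-\theta\|_\Omega^2\asymp\frac1{nh}+\sqrt{\frac hn}.$$

With $h$ fixed, the maximal risk has the same order as for a global bandwidth. The minimax rate requires $h\asymp n^{-1/3}$, which is the order of the usual bandwidth for a Lipschitz curve. A typical neighbourhood then carries a bounded number of degrees of freedom, and averaging over neighbourhoods takes the place of consistent selection within each.

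## 6. The Squared Correlation as a Criterion.

Following Doksum and Samarov, 1995, Doksum and Froda estimate (1.1) by the squared sample correlation between fitted values and responses. This criterion does not change when a constant is added to the fit, so it can miss a bias altogether. That happens in the quadratic model of their Example 5.1.

**Proposition 6.1.** *Let $d=1$, $r=0$, $x_i=i/n$, $\mu(x)=(x-1/2)^2$ and $m=n/8$. Let $\widetilde b$ maximize, over the sizes $b\le m$, the squared sample correlation of $\widehat\mu_b$ and $Y$ on $V_m(n/2)$. Then for every $\delta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}Pr\left\{\widehat\mu_{\widetilde b}(n/2)-\mu(1/2)>c\right\}\ge1-\delta .$$

## 7. Appendix.

Write $\|\cdot\|_{(q)}$ for the $L_q$ norm of a random variable, and fix $\alpha\in(1,q/2)$. Let $\epsilon^{(j)}$ be the error vector of $Y^{(j)}$. Put $\epsilon=\epsilon^{(1)}$ and $g_b=\widehat\mu_b-\theta$. We use three known inequalities.

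**(A)** For constants $c_u$, and for a matrix $B$ with zero diagonal,

$$\Big\|\sum c_u\epsilon_u\Big\|_{(q)}^2\le C\sum c_u^2,\qquad\Big\|\sum B_{tu}\epsilon_t\epsilon_u\Big\|_{(q)}^2\le C\sum B_{tu}^2.$$

Indeed, the inequalities of Burkholder and Minkowski give $\|\sum\xi_t\|_{(q)}^2\le C\sum\|\xi_t\|_{(q)}^2$ for martingale differences. Apply this once for the first bound and twice for the second.

**(B)** (Móricz, 1976, Theorem 1.) Let $q>2$ and $v_t\ge0$. If $\|\sum_{t\in V}\xi_t\|_{(q)}^2\le\sum_{t\in V}v_t$ for all subintervals $V$ of an index interval $V_0$, then $\big\|\max_V|\sum_{t\in V}\xi_t|\big\|_{(q)}^2\le C\sum_{t\in V_0}v_t$.

**(C)** (Petrov, 1995, ch. 5.) Let $2<q\le3$. If the $\xi_u$ are independent and centred and their sum has variance one, then its distribution function is uniformly within $C\sum\mathbb E|\xi_u|^q$ of the standard normal one.

### 1. The oracle inequalities.

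For a block $I$ let $J(I)$ be the smallest closed interval containing the $z_t$, $t\in I^*$. Put

$$a(I)=|I|^{1/2}e(J(I)),\qquad\Phi(I)=1+a(I)^2 .$$

**Lemma 7.1.** *Let $C_0=4(r+1)/\kappa$, and let $I$ be a block of size $b$. Then*

$$\sum_{t\in I}\sum_uS_b(t,u)^2\le C_0,\qquad\|S_b\|_{\rm op}^2\le3C_0,\qquad F(I)\ge\sigma_0^2/2 .$$

*If $|\mu|\le L$, then $F(I)\le C\Phi(I)$. For an equispaced design, $\sum_uS_b(t,u)^2\le C/b$ for all $t$.*

**Proof.** Let $H$ be the hat matrix of ordinary polynomial regression of degree $r$ on the half of $I$ that contains $t$, and let $\ell_t=H_{tt}$. Each half has at least $r+2$ points, so $\ell_t<1$ and $\sum_{t\in I}\ell_t=2(r+1)$. The weights $H_{tu}/(1-\ell_t)$, $u\ne t$, reproduce polynomials at $z_t$, and their squares add up to $\ell_t/(1-\ell_t)$.

By the Gauss–Markov theorem, the local polynomial weights $w_u$ minimize $\sum w_u^2/K((u-t)/b)$ among all reproducing weights. Therefore

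$$\sum w_u^2\le\frac{\ell_t}{\kappa(1-\ell_t)},\qquad\text{and so}\qquad\min\Big(1,\sum w_u^2\Big)\le\frac{2\ell_t}{\kappa}.$$

A row of degree zero has squared norm at most one. This proves the first bound, and shows that at most $C_0$ rows in $I$ are replaced.

The rows in $I$ involve only columns in $I^*$, which gives the operator bound. Each row has at most $2b$ nonzero entries and sum one, so its squared norm is at least $1/(2b)$. Hence $F(I)\ge\sigma_0^2/2$.

In a row that is not replaced, subtracting the best polynomial on $J(I)$ shows that the bias is at most $e(J(I))\{1+(2b\sum_uS_b(t,u)^2)^{1/2}\}$. In a replaced row it is at most $2L$. The variances add up to at most $\sigma_1^2C_0$. Thus $F(I)\le C\Phi(I)$.

For equispaced points $\ell_t\le C/b$, because the rescaled moment matrices converge to a nonsingular limit. □

The next lemma says that many short blocks entail a large loss, however the bandwidths inside them are chosen.

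**Lemma 7.2.** *For $0\le j\le d$, a block $W$, a size $b\le|W|$ and $D=|W|/b$,*

$$Pr\Big\{\sum_{I\in\mathcal B_b(W)}G_j(I)<cD\Big\}\le Ce^{-D/24}.$$

**Proof.** Let $|I|=b$ and $c_u=\sum_{t\in I}S_b(t,u)$. By Cauchy–Schwarz,

$$G(I)\ge b^{-1}\Big(\text{constant}+\sum_{u\in I^*}c_u\epsilon_u\Big)^2,\qquad\sum c_u=b,\qquad\sum c_u^2\le C_0b .$$

Let $\mathcal U=\{u\in I^*:|c_u|\le2C_0\}$. Then $\sum_{u\notin\mathcal U}|c_u|\le b/2$. Hence $\sum_{\mathcal U}c_u\ge b/2$, and $\sum_{\mathcal U}c_u^2\ge b/12$ because $|\mathcal U|\le3b$. Condition on the errors outside $\mathcal U$ and apply (C). For $\lambda>0$ this gives

$$Pr\{G(I)\le\lambda\}\le C\big(\lambda^{1/2}+b_0^{1-q/2}\big).\tag{7.1}$$

Put $\psi_j=\max_IPr\{G_j(I)\le\lambda\}$, the maximum being over all blocks. The variable $G_j(I)$ depends only on the errors in $I^*$. So among $D$ consecutive blocks there are $\lceil D/3\rceil$ for which these variables are independent. If $\psi_{j-1}\le1/2$, then (3.1) gives

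$$\psi_j\le\sum_{D=1,2,4,\dots}\psi_{j-1}^{\lceil D/3\rceil}\le2\psi_{j-1}+\sum_{k\ge2}\psi_{j-1}^k\le3\psi_{j-1}.$$

By (7.1) we can fix $\lambda$ so that $\psi_0\le3^{-d}/2$ for all large $N$. Then $\psi_j\le1/2$ for $j\le d$. By Hoeffding's inequality, at least a quarter of the $\lceil D/3\rceil$ independent variables exceed $\lambda$, except with probability $e^{-D/24}$. Take $c=\lambda/12$. The remaining values of $N$ are bounded, and are covered by enlarging $C$. □

We say that $U\ge0$ is *of type $D$* if $U\le U'+U''$ for nonnegative variables with $\|U'\|_{(\alpha)}\le C$ and $\|U''\|_{(q)}\le C\sqrt D$.

**Lemma 7.3.** *Fix a block $W$ and $0<\delta\le1$.*

*a) For each size $b\le|W|$ there is $U_b$ of type $|W|/b$ such that, for all index intervals $V$ with $W\subset V\subset W^*$,*

$$2|\langle\epsilon,g_b\rangle_V|\le\delta\|g_b\|_V^2+U_b .$$

*b) Let $U_b$ be any variables of type $|W|/b$, and let $Z_b\ge\sum_{I\in\mathcal B_b(W)}G_j(I)$ for some $j\le d$. Then*

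$$\sum_{b\le|W|}\mathbb E(U_b-\delta Z_b)_+\le C .$$

**Proof.** a) Write $g_b=\beta+S_b\epsilon$ with $\beta$ nonrandom. Since $S_b$ has zero diagonal, (A), (B) and Lemma 7.1 show that $U''=2\max_V|\langle\epsilon,S_b\epsilon\rangle_V|$ has $L_q$ norm at most $C(|W|/b)^{1/2}$.

Let $\Sigma_1(V)=\langle\beta,\epsilon\rangle_V$ and $\Sigma_2(V)=\langle\beta,S_b\epsilon\rangle_V$. By (A) and the operator bound, $\|\Sigma_i(V)\|_{(q)}\le C\|\beta\|_V$ for every index interval $V$. We claim that

$$M_i=\max_{W\subset V\subset W^*}\Big(2|\Sigma_i(V)|-\frac\delta2\|\beta\|_V^2\Big)_+$$

has bounded $L_\alpha$ norm.

Cut $V$ at the left end of $W$. Each of the two pieces ranges over a nested family of intervals. In such a family, let $X_k$ be the maximum of $2|\Sigma_i|$ over the members on which $\|\beta\|^2\le2^k$. By (B), $\|X_k\|_{(q)}\le C2^{k/2}$. The contribution of the family to $\mathbb EM_i^\alpha$ is therefore at most a constant times

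$$\mathbb EX_0^\alpha+\sum_{k\ge1}\mathbb E(X_k-\delta2^{k-2})_+^\alpha\le C+C\sum_{k\ge1}2^{kq/2}2^{k(\alpha-q)} .$$

This is finite since $\alpha<q/2$, which proves the claim.

Now $\|g_b\|_V^2\ge\|\beta\|_V^2-2|\Sigma_2(V)|\ge\frac12\|\beta\|_V^2-M_2$. Hence

$$2|\Sigma_1(V)|\le\frac\delta2\|\beta\|_V^2+M_1\le\delta\|g_b\|_V^2+M_1+M_2 .$$

Take $U_b=M_1+M_2+U''$.

b) Let $D=|W|/b$. By Lemma 7.2 and the inequalities of Markov and Hölder,

$$\begin{aligned}\mathbb E(U_b-\delta Z_b)_+&\le\mathbb E(U_b-c\delta D)_++\mathbb E\left[U_b1\{Z_b<cD\}\right]\\&\le C\left(D^{1-\alpha}+D^{1-q/2}+D^{1/2}e^{-(1-1/\alpha)D/24}\right).\end{aligned}$$

This is summable over $D=1,2,4,\dots$ □

**Proof of Proposition 3.1.** a) All norms are over $W$. The selected $\widehat b$ minimizes $\|g_b\|^2-2\langle\epsilon,g_b\rangle$. For $\delta<1/2$ and any fixed size $b_1\le|W|$, Lemma 7.3 a) gives

$$(1-2\delta)\|g_{\widehat b}\|^2\le\|g_{b_1}\|^2-2\langle\epsilon,g_{b_1}\rangle+\sum_b\left(U_b-\delta\|g_b\|^2\right)_+ .$$

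The inner product has mean zero because $S_{b_1}$ has zero diagonal. Take expectations, apply Lemma 7.3 b) with $j=0$, and rename $\delta$.

b) Consider stage $j\ge2$ on a block $W$, and write $Y^{(j)}=\theta+\Delta^{(j)}+\epsilon^{(j)}$. Let $\widetilde g_b$ be the error of the candidate of size $b$. It is independent of $\epsilon^{(j)}$. Put $\xi_b=\langle\epsilon^{(j)},\widetilde g_b\rangle/\|\widetilde g_b\|$, with $0/0=0$. By (A), $\|\xi_b\|_{(q)}\le C$.

The selected $\widehat b$ minimizes $\|\widetilde g_b\|^2-2\langle\Delta^{(j)}+\epsilon^{(j)},\widetilde g_b\rangle$. Using $2uv\le u^2/4+4v^2$ three times, we get for any fixed $b_1$

$$\tfrac12\|\widetilde g_{\widehat b}\|^2-4\xi_{\widehat b}^2\le\tfrac54\|\widetilde g_{b_1}\|^2+8\|\Delta^{(j)}\|^2-2\langle\epsilon^{(j)},\widetilde g_{b_1}\rangle .$$

Therefore

$$\mathbb E\|\widetilde g_{\widehat b}\|^2\le5\min_b\mathbb E\|\widetilde g_b\|^2+32\|\Delta^{(j)}\|^2+\sum_b\mathbb E\left(16\xi_b^2-\|\widetilde g_b\|^2\right)_+ .\tag{7.2}$$

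Since $\|\widetilde g_b\|^2\ge\sum_{I\in\mathcal B_b(W)}G_{j-1}(I)$, the last sum is bounded by Lemma 7.3 b). Also $F_j(W)\ge\sigma_0^2/2$, so additive constants can be absorbed. Induction, starting from a), yields

$$\mathbb E\|\widehat\mu_W^j-\theta\|_W^2\le C\Big\{F_j(W)+\sum_{k\le j}\|\Delta^{(k)}\|_W^2\Big\}.$$

Finally $\|\Delta^{(k)}\|_\Omega^2\le dQ$, and the loss over all $n$ points is at most $2d\|\widehat\mu_\Omega^d-\theta\|_\Omega^2+2\sum_k\|\Delta^{(k)}\|_\Omega^2$.

c) Fix a block $W$ of size $m$, and let $b_1$ attain $F^*(W)$. Take $U_b$ from Lemma 7.3 a) with $\delta=1/2$, and put

$$Z_b=\|g_b\|_W^2,\qquad T=3\|g_{b_1}\|_{W^*}^2+2U_{b_1}.$$

For $t\in W$ we have $W\subset V_m(t)\subset W^*$. If $\widehat b_m(t)=b$, comparison with $b_1$ on $V_m(t)$ gives $Z_b\le T+2U_b$. So each size selected somewhere in $W$ satisfies $Z_b\le4U_b$ or $Z_b\le2T$. With $D_b=m/b$ it follows that

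$$\sum_{t\in W}g_{\widehat b_m(t)}(t)^2\le\sum_b\Big[(8U_b-Z_b)_++cD_b1\{Z_b<cD_b\}+2T\,1\{cD_b\le2T\}\Big].$$

The sums of the first two terms have bounded mean, by Lemmas 7.3 and 7.2. The sum of the third is at most $CT\log(2+T)$.

By (A) and the lower bound on the variances, $\|g_{b_1}(t)\|_{(q)}^2\le C\,\mathbb Eg_{b_1}(t)^2$. Also $F^*(W)\ge\sigma_0^2D_{b_1}/2$. Hence $\|T\|_{(\alpha)}\le CF^*(W)$. Since $\log(2+T)\le\log(2+F^*)+\log(1+T/F^*)$, the expected loss on $W$ is at most $CF^*(W)\log(2+F^*(W))$.

To finish, apply (7.2) to the choice of $m$. Its derivation used only that the candidates are independent of $\epsilon^{(2)}$, and its last sum is at most $16\sum_m\mathbb E\xi_m^2\le C\log n$. □

### 2. The rates.

Let $\Lambda(W)=\sum_{I\in\mathcal B_{b_0}(W)}a(I)^2$.

**Lemma 7.4.** *Let $\tau,p>0$. Suppose that a function $\Gamma\ge a$ on blocks satisfies*

$$\sum_{I\in\mathcal B_b(W)}\Gamma(I)^p\le3\,(b/|W|)^{\tau p}\,\Gamma(W)^p\tag{7.3}$$

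*for all $W$ and $b\le|W|$. Put $\gamma_0=2$ and $1/\gamma_j=\min(1/2+j\tau,\ \tau+1/p)$ for $j\ge1$. Then, for $j\le d$ and with $C$ depending also on $\tau$ and $p$,*

$$\Phi_j(W)\le C\left\{1+\Gamma(W)^{\gamma_j}+\Lambda(W)\right\}.$$

**Proof.** The case $j=0$ is clear. Assume the bound for $j-1$, and write $\gamma=\gamma_{j-1}$. Note that $1/\gamma_j=\tau+\min(1/\gamma,1/p)$. Divide $W$ into $D$ blocks. By (7.3), and Hölder's inequality if $\gamma<p$,

$$\sum_I\Gamma(I)^\gamma\le CD^{(1-\gamma/p)_+-\tau\gamma}\,\Gamma(W)^\gamma=CD\left(\Gamma(W)^{\gamma_j}/D\right)^{\gamma/\gamma_j}.$$

Let $D$ be the least power of two not below $\max(1,\Gamma(W)^{\gamma_j})$. If $D\le|W|/b_0$, the induction hypothesis gives $\Phi_j(W)\le C\{D+\Lambda(W)\}$. Otherwise take $b=b_0$ in (3.1), which gives $\Phi_j(W)\le|W|/b_0+\Lambda(W)\le D+\Lambda(W)$. □

**Lemma 7.5.** *For every design and every $\mu\in\mathcal W(s,p,L)$,*

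$$Q+\Lambda(\Omega)\log n\le Cn^{1/(2s+1)}.$$

**Proof.** By (4.1) we may assume $p=1/s$. Among any $k$ blocks of one size, $\lceil k/3\rceil$ have disjoint intervals $J(I)$. So the $k$-th largest $e(J(I))$ is at most $Ck^{-s}$, and

$$\Lambda(\Omega)\le Cb_0\sum_{k\le N}k^{-2s}\le Cn^{(1-2s)_+}\log^2n .$$

This suffices, because $(1-2s)_+<1/(2s+1)$.

For $Q$, let $\lambda=n^{-s/(2s+1)}$. Cut the design points, from left to right, into maximal runs on whose convex hulls $e\le\lambda$. Suppose there are $k$ runs. Extending alternate runs by one point gives $\lfloor k/2\rfloor$ disjoint intervals with $e>\lambda$. Hence $k\le C\lambda^{-1/s}$.

On each run the approximating polynomial is bounded by $L+1$, so its variation is at most $2r(L+1)$. Each of the $k-1$ increments between runs is at most $2L$. Thus $Q\le C(k+n\lambda^2)\le Cn^{1/(2s+1)}$. □

**Proof of Theorem 4.1.** By Proposition 3.1 b) and Lemmas 7.1 and 7.5, for the nested rule it suffices to bound $\Phi_d(\Omega)$. Under either hypothesis on the design,

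$$|J(I)|^{s-1/p}\le C_1(|I|/N)^{s-1/p}.\tag{7.4}$$

a) Let $v(I)^p$ be the supremum of the sums that define $\mathcal V$, taken over disjoint subintervals of $J(I)$. The blocks in $\mathcal B_b(W)$ fall into three families, each with disjoint intervals $J(I)\subset J(W)$. Hence $\sum_Iv(I)^p\le3v(W)^p$. Put

$$\Gamma(I)=C_1N^{1/2}(|I|/N)^{s'}v(I).$$

Then $\Gamma\ge a$ by (7.4), and (7.3) holds with $\tau=s'$. Since $s'+1/p=s+1/2$, we have $1/\gamma_d=s_d+1/2$. Also $\Gamma(\Omega)\le C_1LN^{1/2}$. Lemmas 7.4 and 7.5 now give $\Phi_d(\Omega)\le CN^{1/(2s_d+1)}$.

b) The condition $ds'>s$ says that $\gamma_{d-1}<p$ when the exponents are computed from the pair $(s',p)$. Choose $0<\tau<s'$ and $p_1>p$ so that $\gamma_{d-1}<p$ still holds when they are computed from $(\tau,p_1)$. Fix $\gamma\in(\gamma_{d-1},p)$. Define

$$\Gamma(W)^{p_1}=\sum_{I\subset W}(|W|/|I|)^{\tau p_1}a(I)^{p_1},$$

the sum being over blocks of all sizes. Then $\Gamma\ge a$, and (7.3) holds for $(\tau,p_1)$.

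Divide $\Omega$ into $M\asymp N^{1/(2s+1)}$ blocks $W$, which is possible for large $N$. We claim that

$$\sum_W\Gamma(W)^\gamma\le CM.\tag{7.5}$$

Suppose that numbers $0\le y_k\le yk^{-1/p}$ are divided into $M$ groups. Treat the first $M$ numbers separately and apply Hölder's inequality to the rest. Since $\gamma<p<p_1$,

$$\sum_{\rm groups}\Big(\sum_{k\in\text{group}}y_k^{p_1}\Big)^{\gamma/p_1}\le\sum_{k\le M}y_k^\gamma+M^{1-\gamma/p_1}\Big(\sum_{k>M}y_k^{p_1}\Big)^{\gamma/p_1}\le Cy^\gamma M^{1-\gamma/p}.$$

By (7.4) and the definition of $\mathcal W$, the $k$-th largest $a(I)$ among the blocks of size $N/(MD)$ is at most $CN^{1/2}(MD)^{-s'}k^{-1/p}$. Consequently

$$\sum_W\Gamma(W)^\gamma\le C\sum_{D=1,2,4,\dots}D^{\tau\gamma}\left\{N^{1/2}(MD)^{-s'}\right\}^\gamma M^{1-\gamma/p}\le CM\left(N^{1/2}M^{-s-1/2}\right)^\gamma .$$

This is (7.5). Lemmas 7.4 and 7.5 give $\Phi_d(\Omega)\le\sum_W\Phi_{d-1}(W)\le CM$.

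For the moving rule take $d=2$ and $m=N/M$. Let $W'$ range over the blocks of size $m$ in $W^*$. Since $J(I')\subset J(I)$ when $I'\subset I$, the sum $\sum_{I\in\mathcal B_b(W')}a(I)^2$ is nondecreasing in $b$. Using the smallest of the sizes that attain the minima $\Phi_1(W')$, we get $F^*(W)\le C\sum_{W'}\Phi_1(W')$. As $\gamma>\gamma_1$, Lemma 7.4 gives

$$F^*(W)\log(2+F^*(W))\le C\sum_{W'}\left\{1+\Gamma(W')^\gamma+\Lambda(W')\log n\right\}.$$

The result follows from (7.5), Lemma 7.5 and Proposition 3.1 c). □

**Lemma 7.6.** *If $1\le p<\infty$ and $1/p<s<r+1$, every ball of $B^s_{p,\infty}[0,1]$ lies in some $\mathcal W(s,p,L)$.*

**Proof.** Extend $\mu$ to the line and expand it in compactly supported $C^{r+1}$ wavelets, normalized in supremum norm. The coefficients at level $j\ge0$ have $\ell_p$ norm at most $C2^{-j(s-1/p)}$ (see Donoho and Johnstone, 1998). In particular $\mu$ is uniformly bounded.

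Consider disjoint intervals $J$ with lengths in $(2^{-l-1},2^{-l}]$. By Taylor's formula, level $j$ contributes to $e(J)$ at most $C\min(1,2^{(j-l)(r+1)})$ times the largest modulus of a coefficient whose wavelet meets $J$. Each wavelet meets at most $C\max(1,2^{l-j})$ of the intervals. By Minkowski's inequality,

$$\Big(\sum_Je(J)^p\Big)^{1/p}\le C2^{-l(s-1/p)}\sum_{j\le l}2^{(j-l)(r+1-s)}+C\sum_{j>l}2^{-j(s-1/p)}\le C2^{-l(s-1/p)}.$$

Sum the $p$-th powers over $l$. For any disjoint family this gives $\sum_ie(J_i)^p\le C\max_i|J_i|^{sp-1}$, which implies the assertion. □

### 3. The lower bounds.

**Proof of Theorem 5.1.** a) Let $M\asymp N^{1/(2ds'+1)}$ be a power of two, and let $k\ge2$ be a fixed power of two, to be chosen below. Put $w=N/(kM^d)$ and $\omega=w/N$. Since $s'\ge1/2$, we have $w\to\infty$. Take a smooth function $0\le\varphi\le1$ that equals one on $[0,1]$ and is supported in $(-1,2)$. Let

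$$\mu_n(x)=H\varphi\left((x-1/2)/\omega\right),\qquad H=c_1\omega^{s-1/p}.$$

Since $s\le r+1$, we have $e(J)\le CH\min(1,|J|/\omega)^s$. Hence $e(J)^p/|J|^{sp-1}\le Cc_1^p\min(1,|J|/\omega)$. Over disjoint intervals that meet the support of $\mu_n$, these minima add up to at most 5. So $\mu_n\in\mathcal V(s,p,L)$ if $c_1$ is small.

On $B=\{N/2+1,\dots,N/2+w\}$ we have $\theta=H$. Moreover $\|\theta\|_\Omega^2\le4wH^2$ and $wH^2=c_1^2N\omega^{2s'}\asymp M$.

Follow the minimizing sizes in (3.1) through the blocks that contain $N/2+1$. This gives blocks $\Omega=W_d\supset\dots\supset W_0$ with $G_d(W_d)\ge\dots\ge G_0(W_0)$. There are two cases.

First suppose that $|W_j|/|W_{j-1}|\ge M$ for some $j$. There are $O(\log^2N)$ possible pairs $(W_j,W_{j-1})$. By Lemma 7.2, $G_j(W_j)\ge cM$ outside an event of probability $O(e^{-M/24}\log^2N)$.

Otherwise $b=|W_0|\ge kw$, so that $B\subset W_0$. By the last assertion of Lemma 7.1,

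$$\|S_b\theta\|_B^2\le C\frac wb\|\theta\|_\Omega^2\le\frac{wH^2}{16}$$

if $k$ is large enough. Also $\sum_{b\ge kw}\mathbb E\|S_b\epsilon\|_B^2\le C$. Thus, with probability tending to one, $\|S_b\epsilon\|_B^2\le wH^2/16$ for all these $b$. On that event $G_0(W_0)\ge\|g_b\|_B^2\ge wH^2/4\ge cM$.

b) The loss of $\widehat\mu^{[d]}$ is at least $G_d(\Omega)$. In view of a) and Theorem 4.1, it remains to show that every estimate has maximal risk at least $cn^{-2s/(2s+1)}$. This is the classical bound.

Let $M\asymp n^{1/(2s+1)}$, and consider the curves $c_2M^{-s}\sum_{k=0}^{M-1}\pm\varphi_0(Mx-k)$, where $\varphi_0\ne0$ is smooth and supported in $(0,1)$. They satisfy $e(J)\le Cc_2|J|^s$, so they belong to $\mathcal V(s,p,L)$ for small $c_2$. The squares of each bump at the design points have a sum of order $nM^{-2s-1}\asymp1$. Assouad's lemma (Tsybakov, 2009, ch. 2) gives the lower bound $cM/n$. □

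**Proof of Proposition 5.2.** Here $s'=1/2$ and $\gamma_1=1$. Take $\Gamma$ as in the proof of Theorem 4.1 a). Proposition 3.1 a) and Lemmas 7.4 and 7.5 give

$$\mathbb E\|f_m-\theta\|_\Omega^2\le C\sum_W\left\{1+m^{1/2}v(W)+\Lambda(W)\right\}\le C\left(N/m+m^{1/2}+N^{1/3}\right).$$

The last term is at most the larger of the other two.

If $m\le N^{2/3}$, the lower bound $cN/m$ follows from Lemma 7.2 with $j=1$. If $m>N^{2/3}$, let $W$ be the block of size $m$ that contains $N/2+1$. Repeat the proof of Theorem 5.1 a) for $G_1(W)$, with $M\asymp m^{1/2}$, $w=m/(kM)$ and $H=c_1$. Again $wH^2\asymp M$, so $G_1(W)\ge cm^{1/2}$ with probability tending to one. □

**Proof of Proposition 6.1.** All norms are over $V=V_m(n/2)$, which contains a block of size $m$. On $V$ the smoothing weights are symmetric and translation invariant. Therefore

$$\widehat\mu_b=\theta+\zeta_b+\nu_b,\qquad\nu_b=S_b\epsilon,$$

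where $\zeta_b\ge c(b/n)^2$ is a constant. Let $P_b$ be the projection on the span of $1$ and $\theta+\nu_b$, and put $y_b=\epsilon-\nu_b$. To maximize the squared correlation is to minimize $\|(I-P_b)Y\|^2$, or equivalently

$$\Psi_b=\|(I-P_b)Y\|^2-\|\epsilon\|^2=\|\nu_b\|^2-2\langle\epsilon,\nu_b\rangle-\|P_by_b\|^2 .$$

By Lemma 7.1, $\sum_b\mathbb E\|\nu_b\|^2\le Cn/b_0$, so $\max_b\|\nu_b\|^2=o_P(n)$. Hence the Gram matrix of $1$ and $\theta+\nu_b$, divided by $n$, converges in probability to a nonsingular matrix, uniformly in $b$. With probability tending to one, for all $b$,

$$\|P_by_b\|^2\le Cn^{-1}\left\{\langle y_b,1\rangle^2+\langle y_b,\theta\rangle^2+\langle y_b,\nu_b\rangle^2\right\}.$$

Since $\|y_b\|\,\|\nu_b\|=o_P(n)$, the last of the three terms contributes $o_P(1)\{|\langle\epsilon,\nu_b\rangle|+\|\nu_b\|^2\}$, uniformly in $b$. Thus, with probability tending to one, $\Psi_b\ge\frac12\|\nu_b\|^2-U_b$ for all $b$, where

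$$U_b=Cn^{-1}\left\{\langle y_b,1\rangle^2+\langle y_b,\theta\rangle^2\right\}+3|\langle\epsilon,\nu_b\rangle| .$$

By (A) and Lemma 7.1, $U_b$ is of type $m/b$. Because $\Psi_{\widetilde b}\le\Psi_m$, on the same event

$$\tfrac14\|\nu_{\widetilde b}\|^2\le\|\nu_m\|^2+2|\langle\epsilon,\nu_m\rangle|+\sum_b\left(U_b-\tfrac14\|\nu_b\|^2\right)_+ .$$

The right side is $O_P(1)$ by Lemma 7.3 b), applied to the zero regression function. Lemma 7.2, applied to the same function, then shows that $m/\widetilde b=O_P(1)$. It follows that $\nu_{\widetilde b}(n/2)\to0$ in probability, while $\zeta_{\widetilde b}$ is bounded away from zero in probability. □
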